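\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{The Stability Threshold of $k$-Median with Similarities\\ Is the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the question of how much perturbation resilience, in the sense of Bilu and
Linial~\cite{BL}, is needed to find an optimal clustering efficiently.
We answer it exactly for the similarity form of $k$-median, also called exemplar clustering or
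maximum facility location. The threshold is the golden ratio $\varphi=(1+\sqrt5)/2$.
If the optimal centers are unchanged whenever similarities are multiplied by factors in
$[1,\varphi]$, then a deterministic algorithm finds them in polynomial time.
For every smaller factor no efficient algorithm exists, unless NP has randomized quasi-polynomial
time algorithms. The threshold is strictly larger than $e/(e-1)$, the best approximation ratio
for the same problem.

Our methods also apply to distances. Ben-David and Reyzin~\cite{BR} left open whether metric
$k$-median, with centers taken from the data, can be solved under resilience factors much smaller
than $2$. We show that it remains hard at factor $1.481$. For additive perturbations of distances in
$[0,1]$, we give a polynomial time algorithm when the optimal centers withstand perturbations
of size $0.382$.
\end{abstract}

\section{Introduction}

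Most clustering objectives are NP-hard to optimize, but an optimum is of little use if it changes
whenever the data are measured slightly differently. Bilu and Linial~\cite{BL} therefore proposed
to study \textbf{$\alpha$-perturbation resilient} instances, whose optimum survives the
multiplication of each input value by its own factor in $[1,\alpha]$. The basic problem in this model is
to find the \textbf{stability threshold} of an objective, the value of $\alpha$ at which it becomes
tractable.

For metric $k$-median with centers taken from the data (the \textbf{proper} setting), algorithms
were given for $\alpha=3$~\cite{ABS}, then $1+\sqrt2$~\cite{BLi}, and then $2$~\cite{AMM}. They rely
on a local consequence of resilience, called \textbf{center stability}: each point is $\alpha$ times
closer to its own center than to any other. Ben-David and Reyzin~\cite{BR} proved that center
stability below $2$ does not make the problem tractable. They pointed out that resilience itself
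might still do so at a much smaller factor.

Locating a threshold for resilience itself poses two difficulties. A lower bound must produce
instances in which the optimum beats every competitor by a multiplicative margin on the points
where the two differ, however few those points are. An algorithm must make use of the same
exponentially many inequalities without knowing the optimum they refer to.

\subsection{Our results}

We overcome both difficulties for $k$-median in the maximization form of Cornu\'ejols, Fisher and
Nemhauser~\cite{CFN}. The input is a nonnegative similarity matrix, and we choose $k$ centers
to maximize the total similarity of the points to their centers. The same objective underlies
exemplar clustering~\cite{FD}. No triangle inequality is assumed. Let
$\varphi=(1+\sqrt5)/2\approx1.618$.

\begin{theorem}\label{thm:main}
The $k$-median problem with similarities can be solved in deterministic polynomial time on
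$\varphi$-perturbation resilient instances. For every fixed $\alpha<\varphi$, it cannot be solved in
polynomial time on $\alpha$-perturbation resilient instances unless
$\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\polylog n})$.
\end{theorem}

To our knowledge, this is the first nontrivial stability threshold determined exactly, over all
polynomial time algorithms, for a clustering objective that sums over the points. One might have
expected the answer to be $e/(e-1)\approx1.582$, the optimal approximation
ratio~\cite{CFN,Feige}. Instead, there is a range of $\alpha$ in which an $\alpha$-approximation
is easy to compute, yet the optimum of an $\alpha$-resilient instance is hard to find.

In Section~\ref{sec:lb} we prove the lower bound (Theorem~\ref{thm:simlb}), which holds even for
symmetric similarities in the proper setting. The same construction addresses the question
of~\cite{BR} in its original form: proper metric $k$-median is hard on $1.481$-perturbation
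resilient instances (Theorem~\ref{thm:metlb}).

In Section~\ref{sec:alg} we give the algorithm (Theorem~\ref{thm:alg}). It rests on a sharp
inequality comparing an arbitrary random set with an independent resampling of its elements
(Lemma~\ref{lem:key}).

Finally, in Section~\ref{sec:add} we turn to the additive model of~\cite{BR}. Additive center
stability leaves $k$-median NP-hard at every level below $1/2$~\cite{BR}. We show that additive
resilience of the optimal centers makes it tractable at level $0.382$ (Corollary~\ref{cor:add}).

There are two common readings of ``the optimum does not change'': one fixes the set of
centers~\cite{CS,FKS}, and the other fixes the partition~\cite{ABS,BR}. Our algorithms use the first.
Our lower bounds hold even when both are promised.

\subsection{Previous work}

\subsubsection{Stability thresholds in clustering}

Balcan, Haghtalab and White~\cite{BHW} showed that the threshold for $k$-center is $2$.
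Ravichandran and Reyzin~\cite{RR} showed that sum-of-radii clustering is tractable for every
$\alpha>1$. Friggstad, Khodamoradi and Salavatipour~\cite{FKS} proved the latter for $k$-median and
$k$-means in doubling metrics. They also proved that high-dimensional $k$-means is hard for some small
unspecified $\alpha>1$, under a PCP hypothesis later established by Paradise~\cite{Paradise}.

For comparison, the approximation threshold of metric $k$-median with specified candidate centers is
$1+2/e$~\cite{OpenAI}. In the proper setting, Anand and Lee~\cite{AL} proved hardness of
approximation within $1.416$ from Unique Games. Our constant $1.481$ is larger, and it does not come
from an approximation gap.

\subsubsection{Stability in other settings, and sources of our techniques}

The closest earlier algorithmic result is due to Chatziafratis, Roughgarden and
Vondr\'ak~\cite{CRV}. They study monotone submodular objectives, which include ours, under a
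different family of perturbations, and show that for a matroid constraint the greedy algorithm has
threshold $2$. Makarychev, Makarychev and Vijayaraghavan~\cite{MMV} introduced the use of
randomized rounding to contradict stability, in order to prove that relaxations are integral.
We use rounding to generate cutting planes instead.

Several of our tools are borrowed. We run the ellipsoid method only to collect the answers of its
oracle, as Papadimitriou and Roughgarden do~\cite{PR}; see also~\cite{AFSZ}. We use pipage
rounding~\cite{AS,CCPV}, and Lemma~\ref{lem:key} is a perturbed analogue of the correlation gap
bound~\cite{ADSY,CCPV}. The lower bound uses standard algebraic proof systems~\cite{BFL,ALMSS} and the
low-degree test~\cite{ArS,HKSS}. It superposes many scales so that a solution can exploit only one of
them, an idea that Demaine et al.~\cite{DFHS} used for unique coverage.

\section{Notation and preliminaries}

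An instance consists of a set $P$ of points, a set $F$ of candidate centers, an integer
$1\le k\le|F|$, and similarities $s:P\times F\to\mathbb{Q}_{\ge0}$. It is proper if $F=P$.
A \textbf{clustering} is a set $S\subseteq F$ of at most $k$ centers together with an assignment
$\sigma:P\to S$. The \textbf{similarity objective} is to maximize $\sum_p s(p,\sigma(p))$.
Equivalently, we seek a $k$-set $S$ maximizing
$$\val(S)\doteq\sum_{p\in P}\max_{j\in S}s(p,j).$$
For the \textbf{metric objective} we are given a metric $d$ on $P=F$, and we minimize
$\sum_p d(p,\sigma(p))$.

\begin{definition}
An instance is \textbf{$\alpha$-perturbation resilient} if there is a $k$-set $O$ that is the unique
optimal $k$-set for every $s'$ with $s\le s'\le\alpha s$. It is \textbf{strongly} resilient if the
optimal assignment is also unique and is the same for all such $s'$. For the metric objective,
replace $s$ by $d$; the perturbation $d'$ need not be a metric.
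\end{definition}

We call a promise problem \textbf{quasi-NP-hard} if a randomized quasi-polynomial time algorithm for
it implies $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\polylog n})$. We write $a_+=\max(a,0)$ and
$[\mathcal E]$ for the indicator of $\mathcal E$. A maximum over the empty set is $0$. We set
$\theta=1/\varphi$, so that
$$\varphi=1+\theta\qquad\text{and}\qquad\theta+\theta^2=1.$$

\section{Lower bounds}\label{sec:lb}

Our hard instances have an obvious good solution, with one center for each block of a partition. In
the optimum, a hidden collection of blocks is served by a much smaller number of other centers, with
similarity $1/\alpha$ in place of $1$. Restoring the center of a hidden block gains at most
$\alpha-1/\alpha$ per point under a perturbation. Giving up the center of another block loses $1$
per point. The trade is unprofitable precisely when $\alpha<\varphi$. The work lies in ensuring that
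no other trade is profitable.

\subsection{A covering problem}

Fix $\epsilon\le1/6$ with $1/\epsilon$ an integer. Let a set $U$ be partitioned into a family $\cA$ of
\textbf{blocks} of equal size. The \textbf{weight} $\mu(Y)$ of $Y\subseteq U$ is $|Y|$ divided by the
size of a block.

\begin{definition}\label{def:hc}
In the \textbf{hidden cover promise problem} we are given $U$, $\cA$, an indexed family $\cB$ of
subsets of $U$, each of weight $1/\epsilon$, and an integer $t$. We are promised a subfamily $\cB^*$
of $t$ disjoint sets whose union $U^*$ is a union of blocks, such that every
$\cB'\subseteq\cB\setminus\cB^*$, with union $U'$, satisfies
\begin{align}
\mu(U'\cap U^*)&\le\epsilon|\cB'|,\label{eq:overlap}\\
\sum_{A\in\cA}\bigl(\mu(U'\cap A)-\epsilon\bigr)_+&\le|\cB'|/2.\label{eq:spread}
\end{align}
The task is to find $\cB^*$.
\end{definition}

The following theorem is proved in the Appendix.

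\begin{theorem}\label{thm:hc}
For every such $\epsilon$, the hidden cover promise problem is quasi-NP-hard.
\end{theorem}

We call the sets in $\cB^*$, and the blocks and elements inside $U^*$, \textbf{planted}. The other
blocks and elements are \textbf{ordinary}, and the other sets are \textbf{decoys}.

Both of our reductions use the same point set $P=F$. Put $n_0=|\cA|+|\cB|+1$ and $N=21n_0/\epsilon$.
The points are:
\begin{itemize}[nosep]
\item $N$ \textbf{element points} for each element of $U$;
\item a \textbf{block point} for each block, and a \textbf{set point} for each member of $\cB$;
\item one \textbf{hub}, and $13(N|U|+2n_0)$ \textbf{leaves}.
\end{itemize}
Form a graph by joining each element point to the points of the block and the sets that contain it,
and joining the hub to all block points, set points and leaves.

Let $O$ consist of the hub, the ordinary block points and the planted set points. Its size
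$k=1+|\cA|-t/\epsilon+t\le n_0$ can be computed from the input. Let $\sigma^*$ assign each point of $O$ to
itself, and every other point to its unique neighbor in $O$.

Consider a clustering $(S,\sigma)\ne(O,\sigma^*)$. A point $p$ is \textbf{reassigned} if
$\sigma(p)\ne\sigma^*(p)$. Its \textbf{gain} is then
$$\alpha s(p,\sigma(p))-s(p,\sigma^*(p))\qquad\text{or}\qquad
\alpha d(p,\sigma^*(p))-d(p,\sigma(p)),$$
according to the objective. Other points have gain $0$. Under any $\alpha$-perturbation, the advantage
of $(S,\sigma)$ over $(O,\sigma^*)$ is at most the total gain. So if the total gain is always
negative, the instance is strongly $\alpha$-perturbation resilient, and its optimum reveals $\cB^*$.

An ordinary block or planted set is \textbf{closed} if its point is not in $S$. A block that is planted
or closed is \textbf{revived} if $S$ contains its block point or one of its element points. An element
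is \textbf{covered} if it lies in a decoy whose point is in $S$. For $p\in U$ define
$$\pi(p)=\begin{cases}
1-3\epsilon&\text{if $p$ is planted, and it is covered or its block is revived,}\\
-\epsilon&\text{if $p$ is any other planted element and its planted set is closed,}\\
-\epsilon&\text{if $p$ is ordinary and not covered, and its block is closed and revived,}\\
-1&\text{if $p$ is ordinary and not covered, and its block is closed and not revived,}\\
0&\text{otherwise.}
\end{cases}$$

\begin{lemma}\label{lem:account}
Suppose that, after dividing all gains by a positive constant,
\begin{enumerate}[nosep,label=(\roman*)]
\item every gain is at most $4$;
\item if $S=O$, then every reassigned point has negative gain;
\item every reassigned leaf outside $S$ has gain at most $-1/3$;
\item every element point outside $S$ has gain at most $\pi(p)$, where $p$ is its element.
\end{enumerate}
Then the total gain is negative.
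\end{lemma}

\begin{proof}
If $S=O$, this follows from (ii). If the hub is not in $S$, then (iii) applies to all but $k$ leaves.
At most $N|U|+2n_0$ other points remain, and by (i) the total is negative.

Now suppose that $S\neq O$ contains the hub. Let $j$ be the number of decoys in $S$, $w$ the number of
revived planted blocks, and $r$ the number of closed planted sets. Among the closed blocks, let $a'$
be revived and $a$ not. Then $|O\setminus S|=a+a'+r\ge1$ and $|S\setminus O|\ge j+w+a'$. Since
$|S|\le|O|$,
$$j+w\le a+r.$$

By~\eqref{eq:overlap}, the elements in the first case of $\pi$ have weight $\mu_0\le w+\epsilon j$. Those
in the second case have weight at least $r/\epsilon-\mu_0$. Hence the planted elements contribute at
most
$$(1-2\epsilon)\mu_0-r\le(1-2\epsilon)w+\epsilon j-r$$
to $\sum_p\mu(\{p\})\pi(p)$. A closed block with covered weight $c$ has uncovered weight at least
$1-\epsilon-(c-\epsilon)_+$. By~\eqref{eq:spread}, the ordinary elements therefore contribute at most
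$-(1-\epsilon)(a+\epsilon a')+j/2$. Since $\epsilon+1/2\le1-2\epsilon$,
\begin{align*}
\sum_{p\in U}\mu(\{p\})\pi(p)&\le(1-2\epsilon)(w+j)-r-(1-\epsilon)(a+\epsilon a')\\
&\le-\epsilon a-2\epsilon r-\epsilon(1-\epsilon)a'\ \le\ -\epsilon/2.
\end{align*}
So $\pi$ sums to at most $-N\epsilon/2$ over the element points. Extend $\pi$ by zero to the remaining
points. Gain can exceed $\pi$ only at the hub, the block and set points, and the points of $S$. There
are at most $2n_0$ of these, and the excess at each is at most $5$. The total gain is thus at most
$10n_0-N\epsilon/2<0$.
\end{proof}

\subsection{The similarity objective}

\begin{theorem}\label{thm:simlb}
For every $1<\alpha<\varphi$, the $k$-median problem with similarities is quasi-NP-hard on strongly
$\alpha$-perturbation resilient instances, even if they are proper and symmetric.
\end{theorem}

\begin{proof}
Increasing $\alpha$ only strengthens the promise, so assume that it is rational. Choose $\epsilon$ with
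$\alpha-1/\alpha\le1-3\epsilon$. Give similarity $1/\alpha$ to the edges between element points and set
points, and similarity $1$ to the other edges of the graph. Let $s(p,p)=2$, and let all remaining
similarities be $0$.

We check the conditions of Lemma~\ref{lem:account}. Gains are at most $2\alpha<4$. If $S=O$, a
reassigned center has gain at most $\alpha-2$, and any other reassigned point has similarity $0$ to
its new center. A reassigned leaf outside $S$ has gain $-1$. This gives (i)--(iii).

Consider an element point outside $S$. If it is planted, its gain is at most $\alpha-1/\alpha$. If in
addition it is neither covered nor in a revived block, reassigning it has gain $-1/\alpha\le-\epsilon$,
and it must be reassigned when its set is closed. If it is ordinary, its gain is at most
$\alpha\cdot(1/\alpha)-1=0$, and the gain is $-1$ when it is not covered and its block is closed.
This gives (iv), and Theorem~\ref{thm:hc} completes the proof.
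\end{proof}

\subsection{The metric objective}

Let $\alpha_0=1.4811\ldots$ be the positive root of $x^3+x^2-3x-1$.

\begin{theorem}\label{thm:metlb}
For every $1<\alpha<\alpha_0$, proper metric $k$-median is quasi-NP-hard on strongly
$\alpha$-perturbation resilient instances.
\end{theorem}

\begin{proof}
Assume that $\alpha\ge1.4$ is rational. The inequality $\alpha<\alpha_0$ says that
$\alpha^2+\alpha-2<1+1/\alpha$, so we can choose a rational $h$ with
$$\max(1.6,\ \alpha^2+\alpha-2)<h<1+1/\alpha.$$
Put $\lambda=1+h-\alpha$. Then $1<\lambda<1.32$ and $\alpha^2-1<\lambda$. Choose $\epsilon$ with
$(\alpha^2-1)/\lambda\le1-3\epsilon$.

Give length $1$ to the element--block and hub--leaf edges, length $\alpha$ to the element--set edges,
and length $h$ to the remaining edges at the hub. Let $d$ be the shortest path metric. An element point
is at distance $1$ from its block point, $\alpha$ from the points of the sets containing it, and $2$
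from the other element points of its block. Every other point is at distance at least
$\min(1+h,2\alpha,3)=1+h$ from it.

We apply Lemma~\ref{lem:account} to the gains divided by $\lambda$. Every point is within $h$ of its
center in $O$, which gives (i). A reassigned leaf outside $S$ has gain at most
$\alpha-2<-\lambda/3$, which gives (iii).

For (ii), an element point or leaf is within $\alpha$ of its own center, and at least $1+h>\alpha^2$ from
the other points of $O$. A block or set point outside $O$ is at distance $h$ from the hub, and at least
$1+\alpha>\alpha h$ from every other block or set point. A point of $O$ is at distance $0$ from its
center.

For (iv), consider an element point outside $S$. If it is planted, its gain is at most
$\alpha^2-1\le(1-3\epsilon)\lambda$. If in addition it is neither covered nor in a revived block,
reassigning it has gain at most $\alpha^2-1-h<-0.4<-\epsilon\lambda$, and it must be reassigned when its
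set is closed. If it is ordinary, its gain is at most $\alpha-\alpha=0$. When it is not covered and its
block is closed, the gain is at most $\alpha-2<-\epsilon\lambda$. When the block is also not revived, the
gain is at most $\alpha-1-h=-\lambda$.
\end{proof}

\section{An algorithm at the threshold}\label{sec:alg}

For $S,O\subseteq F$, let
$$V_\alpha(S,O)\doteq\sum_{p\in P}\max_{j\in S}\alpha^{[j\notin O]}s(p,j).$$
This is the value of $S$ after the similarities to all candidates outside $O$ are multiplied by
$\alpha$. The optimum $O$ of an $\alpha$-perturbation resilient instance therefore satisfies
\begin{equation}\label{eq:stable}
V_\alpha(S,O)<\val(O)\qquad\text{for every $k$-set }S\ne O.
\end{equation}
We read~\eqref{eq:stable} as a family of constraints on the unknown $O$, one for each $S$. Given a
fractional guess for $O$, we will find an $S$ whose constraint the guess violates. Then either $S=O$, or
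we can cut the guess off.

\subsection{A resampling inequality}

\begin{lemma}\label{lem:key}
Let $s_1\ge\dots\ge s_n\ge0$, and let $O$ be any random subset of $\{1,\dots,n\}$. Let $S$ contain each
$j$ with probability $\Pr[j\in O]$, independently of the other indices and of $O$. Then
$$\E\max_{j\in S}\varphi^{[j\notin O]}s_j\ \ge\ \E\max_{j\in O}s_j.$$
\end{lemma}

We first bound the left side using only the two smallest indices of $S$. Put $y_j=\Pr[j\in O]$ and
$x_j=\Pr[\min O=j]$. For $j<l$, put $o_{jl}=\Pr[l\in O\mid\min O=j]$, with $o_{jl}=0$ if $x_j=0$. The
right side of the lemma is $\sum_jx_js_j$, and
\begin{equation}\label{eq:marg}
y_l=x_l+\sum_{j<l}x_jo_{jl}.
\end{equation}
Write $Q_j=\prod_{i<j}(1-y_i)$ and $Q_{jl}=\prod_{i<l,\,i\ne j}(1-y_i)$. The left side of the lemma is at
least
\begin{equation}\label{eq:T}
T\doteq\sum_jQ_j\,y_j(\varphi-\theta y_j)\,s_j+\sum_{j<l}Q_{jl}\,x_j^2\,y_l(1-o_{jl})\,(\varphi s_l-s_j)_+ .
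\end{equation}
Indeed, the first sum is the expected value contributed by $\min S$. Suppose that $j<l$ are the two smallest
indices of $S$, that $\min O=j$, and that $l\notin O$. Then the maximum exceeds this contribution by
at least $(\varphi s_l-s_j)_+$. These events are disjoint and have probability
$Q_{jl}y_jy_l\cdot x_j(1-o_{jl})$, and $y_j\ge x_j$.

Let $T_0(x,s)$ denote~\eqref{eq:T} with $y=x$ and $o=0$. This is the case in which $O$ has at most one
element. Since $T$ bounds the left side of the lemma from below,
\begin{equation}\label{eq:Tupper}
T_0(x,s)\le\varphi\sum_jx_js_j\prod_{i<j}(1-x_i).
\end{equation}
For this case we prove a stronger statement, which is suited to induction.

\begin{lemma}\label{lem:single}
If $x\ge0$ and $X=\sum_jx_j\le1$, then for all $s_1\ge\dots\ge s_n\ge0$,
$$T_0(x,s)\ \ge\ \frac{\varphi}{1+\theta X}\sum_jx_js_j\ \ge\ \sum_jx_js_j.$$
\end{lemma}

\begin{proof}
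The second inequality holds because $\varphi=1+\theta$. We prove the first by induction on $n$. It is
trivial if $n=0$ or $s_1=0$, so scale to $s_1=1$. Put $a=x_1$, $b=X-a$ and $r=b/(1+\theta b)$. Write
$\sum_{j\ge2}x_js_j=b\rho$ with $\rho\in[0,1]$. Using primes for the vectors without their first
coordinate,
$$T_0(x,s)=a(\varphi-\theta a)+(1-a)T_0(x',s')+a^2\sum_{l\ge2}x_l(\varphi s_l-1)_+\prod_{1<i<l}(1-x_i).$$
By induction, $T_0(x',s')\ge\varphi\rho r$. Now apply~\eqref{eq:Tupper} and the induction hypothesis to
$x'$ and the values $(\varphi s_l-1)_+$. They show that the last sum is at least
$$\frac{1}{1+\theta b}\sum_{l\ge2}x_l(\varphi s_l-1)_+\ge r(\varphi\rho-1)_+.$$
Substitute these two bounds, and use $b=r(1+\theta X-\theta a)$. We get
$$T_0(x,s)-\frac{\varphi(a+b\rho)}{1+\theta X}\ge\frac{a}{1+\theta X}\,H(\rho),$$
where
\begin{align*}
H(\rho)&=C-(\theta+X)\rho r+a(1+\theta X)\,r\,(\varphi\rho-1)_+,\\
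C&=X-\theta a(1+\theta X)=b+\theta^2a(1-X)\ \ge\ b.
\end{align*}
For $\rho\le\theta$ we have $(\theta+X)\rho\le1$, so $H(\rho)\ge b-r\ge0$. On $[\theta,1]$ the function $H$
is affine, so it remains to check $\rho=1$. Since $\theta a(1+\theta X)=X-C$,
$$H(1)=C(1-r)-\theta r\ \ge\ b-(b+\theta)r=r(1-\theta)(1-b)\ \ge\ 0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If some $x_j=1$, then $j\in S$ always and the claim is immediate. So assume that all $x_j<1$. Keep $x$ and $s$
fixed, and view~\eqref{eq:T} as a function of $y$ and $o$. Let $T^{(l)}$ be its value after replacing $y_i$ by
$x_i$ and $o_{ji}$ by $0$, for all $j<i$ and all $i\le l$. Thus $T^{(0)}=T$ and $T^{(n)}=T_0(x,s)$. Let $W^{(l)}$
be obtained from $T^{(l-1)}$ by instead setting $y_l=1$ and $o_{jl}=1$ for all $j<l$. By
Lemma~\ref{lem:single}, it suffices to prove for each $l$ that
\begin{equation}\label{eq:two}
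W^{(l)}\ge\sum_jx_js_j\qquad\text{and}\qquad T^{(l-1)}\ge\min\bigl(T^{(l)},W^{(l)}\bigr).
\end{equation}
Below, the products $Q_j$ and $Q_{jl}$ for $j\le l$ are evaluated with $y_i=x_i$ for $i<l$.

Dropping nonnegative terms gives $W^{(l)}\ge T_0(x_{<l},s_{<l})+Q_ls_l$. Subtract $s_l$ from every entry of
$s_{<l}$. This does not increase the second sum in $T_0$, and it lowers the first by at least
$s_l\sum_{j<l}Q_jx_j=s_l(1-Q_l)$. So Lemma~\ref{lem:single} gives
$$W^{(l)}\ge\sum_{j<l}x_j(s_j-s_l)+s_l\ge\sum_jx_js_j.$$

For the second claim, note that $y_l(\varphi-\theta y_l)=y_l+\theta y_l(1-y_l)$. As a function of $y_l$ and
$(o_{jl})_{j<l}$, the expression $T^{(l-1)}$ is therefore an affine function of $y_l$ plus
$$c\,y_l(1-y_l)+\sum_{j<l}c_j\,y_l(1-o_{jl}),$$
where $c=\theta Q_ls_l$ and $c_j=Q_{jl}x_j^2(\varphi s_l-s_j)_+$. Since $s_j\ge s_l$, we have
$c_j\le c\,x_j^2/(1-x_j)$. Put $\tau=(1-y_l)/(1-x_l)\in[0,1]$, so that $y_l=\tau x_l+(1-\tau)$. The affine
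parts cancel in
\begin{align*}
T^{(l-1)}-\tau T^{(l)}-(1-\tau)W^{(l)}
&=c(1-y_l)(y_l-x_l)+\sum_{j<l}c_j\bigl(y_l(1-o_{jl})-\tau x_l\bigr)\\
&\ge c(1-y_l)(y_l-x_l)-\sum_{j<l}c_j\,\tau x_l\,o_{jl}\\
&\ge c(1-y_l)\sum_{j<l}x_jo_{jl}\left(1-\frac{x_jx_l}{(1-x_j)(1-x_l)}\right).
\end{align*}
The first inequality uses $y_l\ge\tau x_l$. The second uses~\eqref{eq:marg} and the bound on $c_j$. The last
expression is nonnegative because $x_j+x_l\le1$. This proves~\eqref{eq:two}.
\end{proof}

\subsection{Rounding a fractional guess}

For each point $p$, fix an order $\prec_p$ of $F$ by nonincreasing similarity to $p$. Let $K$ be the polytope
of vectors $w=(x,y,z)$ that satisfy, for all $p\in P$ and $j,l\in F$,
\begin{gather*}
\sum_ly_l=k,\qquad\sum_jx_{pj}=1,\qquad\sum_jz_{pjl}=y_l,\\
0\le z_{pjl}\le x_{pj},\qquad z_{pjj}=x_{pj},\qquad z_{pjl}=0\ \text{ if }l\prec_pj.
\end{gather*}
A $k$-set $O$ gives a $0/1$ point $w^O\in K$. In it, $y_l=[l\in O]$, the variable $x_{pj}$ indicates that $j$
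is the $\prec_p$-first member of $O$, and $z_{pjl}=x_{pj}y_l$.

Fix a rational $\alpha\ge\varphi$. Define
$$L(w)=\sum_{p,j}s(p,j)x_{pj},\qquad
\Psi_S(w)=\sum_{p,j}\int_0^\infty\max_{l\in S}c_{pjl}(u)\,du,$$
where
$$c_{pjl}(u)=\begin{cases}
x_{pj}&\text{if }u<s(p,l),\\
x_{pj}-z_{pjl}&\text{if }s(p,l)\le u<\alpha s(p,l),\\
0&\text{otherwise.}\end{cases}$$
Each integrand has at most $2|F|$ breakpoints. Hence $\Psi_S$ is a nonnegative combination of polynomially
many terms, each a maximum over $l\in S$ of linear forms in $w$.

\begin{lemma}\label{lem:round}
For every $k$-set $O$, we have $L(w^O)=\val(O)$ and $\Psi_S(w^O)=V_\alpha(S,O)$. Given a rational $w\in K$,
we can find in polynomial time a $k$-set $S$ with $\Psi_S(w)\ge L(w)$.
\end{lemma}

\begin{proof}
For $w\in K$ and $p\in P$, define a random set $O_p$ as follows. Choose $j$ with probability $x_{pj}$, choose
$\zeta$ uniformly from $(0,1]$, and let $O_p=\{l:z_{pjl}\ge\zeta x_{pj}\}$. Then $\Pr[l\in O_p]=y_l$, and the
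$\prec_p$-first member of $O_p$ is $j$.

Given $j$, the event $\alpha^{[l\notin O_p]}s(p,l)>u$ has probability $c_{pjl}(u)/x_{pj}$. As $l$ varies these
events are nested, so the probability of their union is the largest of their probabilities. Hence
$$L(w)=\sum_p\E\max_{l\in O_p}s(p,l),\qquad
\Psi_S(w)=\sum_p\E\max_{l\in S}\alpha^{[l\notin O_p]}s(p,l).$$
For $w=w^O$ we have $O_p=O$, which proves the first claim.

Now fix $w$. For $y'\in[0,1]^F$, let $G(y')$ be the expectation of $\Psi_S(w)$ when $S$ contains each $l$
independently with probability $y'_l$. Applying Lemma~\ref{lem:key} to each $p$ gives $G(y)\ge L(w)$.

We finish by pipage rounding. We can evaluate $G$ exactly in polynomial time, since the expectation of each
maximum is found by sorting its entries. The function $S\mapsto\Psi_S(w)$ is submodular, so the multilinear
function $G$ has nonpositive mixed second derivatives. It is therefore convex along every direction $e_i-e_j$.
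Start from $y$. While two coordinates $i,j$ are fractional, move along $\pm(e_i-e_j)$ to the better endpoint
in the unit cube. This preserves the sum $k$, makes another coordinate integral, and does not decrease $G$.
We end at the indicator vector of the required set.
\end{proof}

\subsection{Recovering the optimum}

We use the following form of the ellipsoid method~\cite[Theorem 6.4.1]{GLS}. Suppose that a rational
polyhedron is given by its dimension, a bound on the encoding length of each defining inequality, and a
strong separation oracle. Then a deterministic oracle-polynomial time algorithm either finds a point of the
polyhedron or correctly declares it empty.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial time algorithm that outputs $O$ whenever a $k$-set $O$
satisfies~\eqref{eq:stable} with $\alpha=\varphi$. In particular, it solves all $\varphi$-perturbation
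resilient instances.
\end{theorem}

\begin{proof}
We first pass to a rational factor. Scale the similarities to integers, and let $M=1+\val(F)$. For a $k$-set
$S\ne O$, the positive number $\val(O)-V_\varphi(S,O)$ has the form $a-b\varphi$ with integers $0\le a,b\le M$.
The product $(a-b\varphi)(a+b\theta)=a^2-ab-b^2$ is a positive integer, so $a-b\varphi\ge1/(2M)$. Also
$V_\alpha\le V_\varphi+(\alpha-\varphi)M$ for $\alpha\ge\varphi$. Thus~\eqref{eq:stable} holds for every
$\alpha\in[\varphi,\varphi+1/(4M^2)]$. Fix a rational $\alpha$ of polynomial length in this interval.

Define an oracle as follows. On a query $w\notin K$, return a violated constraint of $K$. On a query $w\in K$,
compute the set $S$ of Lemma~\ref{lem:round} and record it. In each maximum in $\Psi_S$, select a form that is
largest at $w$. This gives a linear form $\ell$ with $\ell\le\Psi_S$ everywhere and $\ell(w)=\Psi_S(w)$. Return
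$\ell-L$. Its encoding length is polynomial in the instance, independently of $w$. If $S\ne O$, then
\begin{equation}\label{eq:cut}
(\ell-L)(w^O)\le V_\alpha(S,O)-\val(O)<0\le(\ell-L)(w).
\end{equation}
In particular, if $\ell-L$ is the zero form, then $S=O$ and we stop.

Run the ellipsoid algorithm with this oracle, using an encoding bound large enough to describe any single
$0/1$ point. The oracle never accepts a query, so it is a valid oracle for the empty polyhedron. Unless we stop
early, the run therefore ends in polynomial time and declares emptiness.

Suppose that $O$ is never recorded. By~\eqref{eq:cut}, every answer in the run is then also valid for the
nonempty polyhedron $\{w^O\}$. The algorithm would declare this polyhedron empty, a contradiction. So $O$ is
recorded. By~\eqref{eq:stable} it has larger value than every other $k$-set, and we output the recorded set of
largest value.
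\end{proof}

\section{Additive stability}\label{sec:add}

The algorithm also applies to the additive perturbations of distances considered in~\cite{BR}. We again use
the version of resilience that fixes the centers, and we do not need the triangle inequality.

\begin{definition}
Let $d:P\times F\to[0,1]$. The instance is \textbf{additive $\beta$-perturbation resilient} if the same
$k$-set $O$ uniquely minimizes $\sum_p\min_{j\in S}d'(p,j)$ over $k$-sets $S$, for every $d'$ with
$d\le d'\le d+\beta$.
\end{definition}

\begin{corollary}\label{cor:add}
For every fixed $\beta>(3-\sqrt5)/2=0.3819\ldots$, additive $\beta$-perturbation resilient $k$-median instances
can be solved in polynomial time.
\end{corollary}

\begin{proof}
By decreasing $\beta$ we may assume that it is rational and less than $1$. Put $\alpha=1/(1-\beta)>\varphi$ and
$s=(1-\beta-d)_+$. Add $\beta$ to every distance to a center of $O$. For a $k$-set $S\ne O$, resilience gives
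$$\sum_p\max_{j\in S}\bigl(1-d(p,j)-\beta[j\in O]\bigr)
<\sum_p\max_{j\in O}\bigl(1-\beta-d(p,j)\bigr)\le\val(O).$$
Each maximum on the left is nonnegative, because $S$ has a member outside $O$. It is therefore at least $s(p,j)$
for every $j\in S\cap O$. For $j\in S\setminus O$, it is at least $1-d(p,j)\ge\alpha s(p,j)$. So the left side is at
least $V_\alpha(S,O)\ge V_\varphi(S,O)$, and Theorem~\ref{thm:alg} finds $O$.
\end{proof}

\section{Discussion}

For similarities, the boundary between tractable and intractable resilience is now known exactly, and it
differs from the boundary for approximation. We have not determined the threshold for proper metric
$k$-median. Theorem~\ref{thm:metlb} and the algorithm of~\cite{AMM} place it between $1.481$ and $2$.
Extending our algorithm to that setting would require a rounding that also controls the cost of a point when
all of its nearby candidates are closed.

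Our algorithm uses the ellipsoid method, and it does not certify its answer when the promise fails. It is open
whether a combinatorial algorithm reaches $\varphi$, and whether $\varphi$ suffices when only the partition is
promised to be stable. It would also be good to have reductions of polynomial size.

\begin{thebibliography}{99}\small

\bibitem{AS} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven
performance guarantee. \emph{J. Comb. Optim.}, 2004.

\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Price of correlations in stochastic optimization.
\emph{Oper. Res.}, 2012.

\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for
variational inequalities under the Minty condition. Preprint, 2025.

\bibitem{AL} A.~Anand and E.~Lee. Separating $k$-median from the supplier version. arXiv:2401.13819, 2024.

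\bibitem{AMM} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev. Algorithms for stable and
perturbation-resilient problems. \emph{STOC}, 2017.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of
approximation problems. \emph{J. ACM}, 1998.

\bibitem{ArS} S.~Arora and M.~Sudan. Improved low-degree testing and its applications. \emph{Combinatorica}, 2003.

\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability.
\emph{Inf. Process. Lett.}, 2012.

\bibitem{BFL} L.~Babai, L.~Fortnow, and C.~Lund. Non-deterministic exponential time has two-prover interactive
protocols. \emph{Comput. Complexity}, 1991.

\bibitem{BHW} M.-F. Balcan, N.~Haghtalab, and C.~White. $k$-center clustering under perturbation resilience.
\emph{ICALP}, 2016.

\bibitem{BLi} M.-F. Balcan and Y.~Liang. Clustering under perturbation resilience. \emph{SIAM J. Comput.}, 2016.

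\bibitem{BR} S.~Ben-David and L.~Reyzin. Data stability in clustering: a closer look. \emph{Theor. Comput. Sci.},
2014. arXiv:1107.2379.

\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? \emph{Combin. Probab. Comput.}, 2012.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function
subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.

\bibitem{CRV} V.~Chatziafratis, T.~Roughgarden, and J.~Vondr\'ak. Stability and recovery for independence systems.
\emph{ESA}, 2017. arXiv:1705.00127.

\bibitem{CS} V.~Cohen-Addad and C.~Schwiegelshohn. On the local structure of stable clustering instances.
\emph{FOCS}, 2017.

\bibitem{CFN} G.~Cornu\'ejols, M.~Fisher, and G.~Nemhauser. Location of bank accounts to optimize float.
\emph{Management Sci.}, 1977.

\bibitem{DFHS} E.~Demaine, U.~Feige, M.~Hajiaghayi, and M.~Salavatipour. Combination can be hard: approximability
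of the unique coverage problem. \emph{SIAM J. Comput.}, 2008.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.

\bibitem{FD} B.~Frey and D.~Dueck. Clustering by passing messages between data points. \emph{Science}, 2007.

\bibitem{FKS} Z.~Friggstad, K.~Khodamoradi, and M.~Salavatipour. Exact algorithms and lower bounds for stable
instances of Euclidean $k$-means. \emph{SODA}, 2019.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial
Optimization}. Springer, 1988.

\bibitem{HKSS} P.~Harsha, M.~Kumar, R.~Saptharishi, and M.~Sudan. An improved line-point low-degree test.
arXiv:2311.12752, 2023.

\bibitem{MMV} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Bilu--Linial stable instances of Max Cut and
Minimum Multiway Cut. \emph{SODA}, 2014.

\bibitem{OpenAI} OpenAI. The approximation threshold for metric $k$-median. Preprint, September 2026.

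\bibitem{PR} C.~Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games.
\emph{J. ACM}, 2008.

\bibitem{Paradise} O.~Paradise. Smooth and strong PCPs. \emph{ITCS}, 2020.

\bibitem{RR} S.~Ravichandran and L.~Reyzin. Exact sum-of-radii clustering under any constant stability.
arXiv:2611.03547, 2026.

\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.},
1986.

\end{thebibliography}

\appendix

\section{Hidden cover promise problem}

Here we prove Theorem~\ref{thm:hc}. Given a 3CNF formula of size $n$, we construct an instance in time
$2^{\polylog n}$. If the formula has exactly one satisfying assignment, then the promise holds and $\cB^*$
determines that assignment. This suffices by the theorem of Valiant and Vazirani~\cite{VV}, since we can clock
the supposed algorithm and check the assignment it produces.

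From now on, assume that the satisfying assignment is unique. The constant $\epsilon$ is fixed, $n$ is
sufficiently large, and $o(1)$ refers to $n\to\infty$.

\subsection{Encoding the assignment}

Index the variables by $\{0,1\}^\nu$, where $\nu=\Theta(\log n)$, forcing any padding variables to be $0$. Put
$\ell=3\nu+3$, $m=\ell+1$ and $D=3m$. Let $\F$ be a prime field whose size $q$ lies in $[m^3,2m^3]$.

\begin{lemma}\label{lem:verifier}
For each $\rho\in\F^m$ we can efficiently construct a test that reads a function $G:\F^m\to\F$ at $\kappa=O(m)$
points, with the following properties. One polynomial $G^*$ of degree at most $D$ passes every test, and the
satisfying assignment can be read from it. Every other polynomial of degree at most $D$ passes at most a
$4D/q$ fraction of the tests.
\end{lemma}

\begin{proof}
Write $z=(u_1,u_2,u_3,e_1,e_2,e_3)\in\F^\ell$, with $u_i\in\F^\nu$. A Boolean $z$ describes the clause ``for some
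$i$, variable $u_i$ equals $e_i$''. Add the tautologies $(u,u,u,0,1,1)$ to the formula, and let $C$ be the
multilinear extension of the indicator of its clauses. For a polynomial $R$, let
$$(\mathsf L_iR)(z)=(1-z_i)R(z|_{z_i=0})+z_iR(z|_{z_i=1}).$$
Write $G_i=G(i,\cdot)$, and let $I_0,\dots,I_{\ell+1}$ be the Lagrange basis for the nodes $0,\dots,\ell+1$. The
test for $\rho=(z_0,z)$ checks that
\begin{align*}
G(z_0,z)&=\textstyle\sum_{i=0}^{\ell+1}I_i(z_0)G_i(z),\\
G_0(z)&=G_0(u_1,0),&G_0(z)&=(\mathsf L_iG_0)(z)\quad(1\le i\le\nu),\\
G_1(z)&=C(z)\textstyle\prod_{i=1}^3\bigl(G_0(u_i,0)-e_i\bigr),&
G_{i+1}(z)&=(\mathsf L_iG_i)(z)\quad(1\le i\le\ell),\\
G_{\ell+1}(z)&=0.
\end{align*}

Suppose that these hold as polynomial identities. Then $G_0$ is the multilinear extension of a function
$\{0,1\}^\nu\to\F$, and this function determines $G$. Also, $G_{\ell+1}$ agrees with $G_1$ on $\{0,1\}^\ell$, so $G_1$
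vanishes there. The tautologies force the function to be Boolean, and the other clauses force it to be the
satisfying assignment.

Conversely, that assignment defines a solution $G^*$ of the identities. Its degree is at most
$(\ell+1)+2\ell\le D$, because $\mathsf L_i$ does not increase degree. Any other $G$ of degree at most $D$ violates
an identity of degree at most $4D$, and the Schwartz--Zippel lemma applies.
\end{proof}

Let $\gamma_\rho:\F\to\F^m$ be the curve of degree less than $\kappa$ whose values at $1,\dots,\kappa$ are the points
read by test $\rho$. A \textbf{question} is a tuple $\omega=(\rho,u,v,e)\in(\F^m)^3\times\{1,2,3,4\}$. The last
coordinate only serves to make the number of questions $t=4q^{3m}$. For $\xi=(\xi_1,\xi_2,\xi_3)$, let
$$\Gamma_\omega(\xi)=\gamma_\rho(\xi_1)+\xi_2u+\xi_3v.$$
An \textbf{answer} to $\omega$ is a polynomial $g(\xi)$, of total degree at most $D\kappa$ and degree at most $D$ in
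$\xi_3$, whose values $g(1,0,0),\dots,g(\kappa,0,0)$ pass test $\rho$. The \textbf{correct} answer is
$G^*\circ\Gamma_\omega$, and all others are \textbf{wrong}. We can list all questions and answers in time
$2^{\polylog n}$.

Let $\Xi=\{\xi\in\F^3:\xi_2\ne0\}$. In what follows, $\omega$ and $\xi\in\Xi$ are uniform and independent, so
$\Gamma_\omega(\xi)$ is uniform in $\F^m$. Two distinct polynomials of degree at most $D\kappa$ agree on at most a
$D\kappa/(q-1)=o(1)$ fraction of $\Xi$.

\begin{lemma}\label{lem:sampler}
For a real function $f$ on questions, let $\bar f(x)=\E[f(\omega)\mid\Gamma_\omega(\xi)=x]$. Then
$\operatorname{Var}_x\bar f(x)\le\E[f^2]/q$.
\end{lemma}

\begin{proof}
Let $f_0=\bar f-\E f$ and $V=\E f_0^2$. For independent $\xi,\xi'\in\Xi$, the vectors $(\xi_2,\xi_3)$ and
$(\xi_2',\xi_3')$ are parallel with probability $1/q$. When they are not, $\Gamma_\omega(\xi)$ and
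$\Gamma_\omega(\xi')$ are independent and uniform. Hence
$\E_\omega\bigl(\E_\xi f_0(\Gamma_\omega(\xi))\bigr)^2\le V/q$. By Cauchy--Schwarz,
$$V=\E\bigl[f(\omega)f_0(\Gamma_\omega(\xi))\bigr]\le\sqrt{\E[f^2]\,V/q}.\qedhere$$
\end{proof}

We need the line--point test in the following form~\cite[Theorem 1.5]{HKSS}. There is an absolute constant
$c>0$ such that the following holds whenever $\delta>\delta_0>(D/q)^c$. Let $f:\F^m\to\F$, and assign to each line a
univariate polynomial of degree at most $D$. If a random line's polynomial agrees with $f$ at a random point of
that line with probability at least $\delta$, then $f$ agrees with some $m$-variate polynomial of degree at most
$D$ on at least a $\delta-\delta_0$ fraction of $\F^m$.

\begin{lemma}\label{lem:agree}
Fix $\delta>0$, and let $n$ be sufficiently large. Choose wrong answers $g_\omega$ for any subset of the questions.
Then for every $f:\F^m\to\F$,
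$$\Pr\bigl[g_\omega\text{ is chosen and }g_\omega(\xi)=f(\Gamma_\omega(\xi))\bigr]\le\delta.$$
\end{lemma}

\begin{proof}
We use the standard passage from decoding to list decoding. Put $\eta=\delta/8$. List the polynomials of degree
at most $D$ that agree with $f$ on at least an $\eta$ fraction of $\F^m$. Any two of them agree with each other on
at most a $D/q=o(1)$ fraction, so by inclusion--exclusion there are at most $2/\eta$ of them. Let $Z$ be the set on
which $f$ agrees with a listed polynomial.

Obtain $f'$ by replacing the values of $f$ on $Z$ with independent uniform values. A polynomial of degree at most
$D$ agrees with $f'$ at fewer than $\eta q^m$ points outside $Z$. By Hoeffding's inequality, it agrees at more than
$2\eta q^m$ points inside $Z$ with probability at most $\exp(-2\eta^2q^m)$. There are at most $q^{(D+1)^m}$ such
polynomials. We can therefore fix $f'$ so that none of them agrees with it on more than a $3\eta$ fraction.

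For fixed $\xi_1$ and $\xi_2\ne0$, the map $\xi_3\mapsto\Gamma_\omega(\xi)$ describes a uniformly random line, unless
$v=0$. On this line $g_\omega$ has degree at most $D$. Apply the line--point test to $f'$ and the best fitting
polynomial on each line. It shows that $g_\omega(\xi)=f'(\Gamma_\omega(\xi))$ with probability at most $4\eta+o(1)$. This
bounds the agreements with $f$ outside $Z$.

An agreement inside $Z$ implies that $g_\omega(\xi)=G(\Gamma_\omega(\xi))$ for a listed $G$. Fix such a $G$. The
questions with $g_\omega\ne G\circ\Gamma_\omega$ contribute probability $o(1)$. If $g_\omega=G\circ\Gamma_\omega$, then $G$
passes test $\rho$, and $G\ne G^*$ because $g_\omega$ is wrong. By Lemma~\ref{lem:verifier}, this also has probability
$o(1)$. The total is $4\eta+o(1)\le\delta$.
\end{proof}

\subsection{The construction}

We use $M=4/\epsilon$ \textbf{levels}. Define integer constants by
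$$\Lambda_1=1,\qquad r_i=12M\Lambda_i/\epsilon^2,\qquad\Lambda_{i+1}=Mr_i.$$
A \textbf{seed} $h=(a_1,\dots,a_{2m})\in\F^{2m}$ defines the hash functions
$$h_i(b)=\bigl((a_1b+a_2)\bmod q\bigr)\bmod r_i.$$
The other coordinates of the seed are padding. For $b\ne b'$ we have $\Pr_h[h_i(b)=h_i(b')]\le2/r_i$.

The set $U$ consists of the tuples $(i,h,\tau,\omega,\xi)$, where $1\le i\le M$, $h$ is a seed, $0\le\tau<r_i$, $\omega$ is
a question, and $\xi\in\Xi$. There is a block for each $(i,h,\tau)$ and each $x\in\F^m$, and a set for each question
$\omega$ and each answer $g$ to it:
\begin{align*}
A_{i,h,\tau,x}&=\{(i,h,\tau,\omega,\xi):\Gamma_\omega(\xi)=x\},\\
B_{\omega,g}&=\{(i,h,h_i(g(\xi)),\omega,\xi):1\le i\le M,\ h\in\F^{2m},\ \xi\in\Xi\}.
\end{align*}
Every block has size $t|\Xi|/q^m=4q^{2m}|\Xi|$, and level $i$ has $tr_i/4$ blocks. Every set has weight $1/4$ in each
level, and so total weight $1/\epsilon$.

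Let $\cB^*$ consist of the $t$ sets given by correct answers. They are disjoint, and their union is the union of the
blocks with $\tau=h_i(G^*(x))$. They also determine $G^*$.

To verify~\eqref{eq:overlap}, let $g$ be a wrong answer to $\omega$. Then
$$\mu(B_{\omega,g}\cap U^*)=\frac14\sum_{i=1}^M\Pr_{h,\xi}\bigl[h_i(g(\xi))=h_i(G^*(\Gamma_\omega(\xi)))\bigr]
\le\frac M4\left(\frac2{r_1}+o(1)\right)\le\epsilon.$$

To verify~\eqref{eq:spread}, fix a family $\cB'$ of decoys with union $U'$, and put $\lambda=|\cB'|/t$. Let $E_i$ be the
contribution of level $i$ to the left side of~\eqref{eq:spread}, so that
$$E_i=\frac t4\;\E_{x,h}\sum_\tau\bigl(\mu(U'\cap A_{i,h,\tau,x})-\epsilon\bigr)_+.$$
The next lemma holds however small $\cB'$ is. This is what controls the competitors that are close to the optimum.

\begin{lemma}\label{lem:level}
If $\lambda\le\Lambda_i$, then $E_i\le|\cB'|/(4M)$.
\end{lemma}

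\begin{proof}
The family $\cB'$ gives each question a list of wrong answers, and the average length of the lists is $\lambda$. Call a
question \textbf{heavy} if its list is longer than $H=4\Lambda_i/\epsilon$, and \textbf{light} otherwise. Let $\chi$ be the
indicator of the heavy questions. Let $J(\omega)$ be the length of the list if $\omega$ is light, and $0$ if it is heavy. For
$b\in\F$, define
$$w_x(b)=\Pr\bigl[\omega\text{ is light and some $g$ in its list has }g(\xi)=b\bigm|\Gamma_\omega(\xi)=x\bigr].$$
Then $\sum_bw_x(b)\le\bar J(x)\le H$ and $\E\bar J\le\lambda$.

We first show that, with $\eta=\epsilon/(2M)$,
\begin{equation}\label{eq:collision}
\E_x\sum_bw_x(b)^2\le\eta\lambda.
\end{equation}
If $\lambda\le\eta/2$, then Lemma~\ref{lem:sampler} bounds the left side by
$\E\bar J^2\le\lambda^2+H\lambda/q\le\eta\lambda$. If $\lambda>\eta/2$, let $f(x)$ be a value $b$ maximizing $w_x(b)$. Apply
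Lemma~\ref{lem:agree} with $\delta=\eta^2/(2H^2)$ to the first entries of the light lists, then to their second entries,
and so on. This gives $\E_xw_x(f(x))\le H\delta$. The left side of~\eqref{eq:collision} is then at most
$H^2\delta=\eta^2/2\le\eta\lambda$.

Next we handle the heavy questions. We have $\E\chi\le\lambda/H\le\min(\lambda,\epsilon/4)$. By Lemma~\ref{lem:sampler}
and Chebyshev's inequality,
$$\Pr_x\bigl[\bar\chi(x)>\epsilon/2\bigr]\le\frac{16\lambda}{\epsilon^2q}.$$
For these $x$, we bound the sum over $\tau$ in $E_i$ by $r_i$.

For the other $x$, put $Y_\tau=\sum_{b:\,h_i(b)=\tau}w_x(b)$. Then $\mu(U'\cap A_{i,h,\tau,x})\le\epsilon/2+Y_\tau$, so the term
for $\tau$ is at most $(Y_\tau-\epsilon/2)_+\le Y_\tau^2/(2\epsilon)$. The collision bound for $h_i$ gives
$$\E_h\sum_\tau Y_\tau^2\le\sum_bw_x(b)^2+\frac2{r_i}H\bar J(x).$$
Combining these estimates with~\eqref{eq:collision},
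$$\frac{4E_i}{t}\le\frac{16r_i\lambda}{\epsilon^2q}+\frac{\eta\lambda}{2\epsilon}+\frac{H\lambda}{\epsilon r_i}
=\left(o(1)+\frac1{4M}+\frac1{3M}\right)\lambda\le\frac\lambda M.\qedhere$$
\end{proof}

If instead $\lambda\ge\Lambda_{i+1}=Mr_i$, then $E_i$ is at most the number of blocks in level $i$, which is
$tr_i/4\le|\cB'|/(4M)$. At most one level satisfies $\Lambda_i<\lambda<\Lambda_{i+1}$. For that level
$E_i\le|\cB'|/4$, because each set has weight $1/4$ there. Summing over the levels,
$$\sum_{i=1}^ME_i\le M\cdot\frac{|\cB'|}{4M}+\frac{|\cB'|}4=\frac{|\cB'|}2.$$
This is~\eqref{eq:spread}, and Theorem~\ref{thm:hc} follows. \qed

\end{document}
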